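# Tight Bounds for Diversity-Aware K-Nearest Neighbor Search on Shortcut-Reachable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-aware K-nearest neighbor search (DKNNS) asks for $K$ objects that are close to a query and far from one another. Existing guarantees for graph indexes require either an index built for diversity or a traversal of the whole database. We show that neither is needed when one metric measures both relevance and diversity and the graph is $\alpha$-shortcut-reachable. After a logarithmic descent, $K$ vertex expansions approximate relevance within $\frac{\alpha+1}{\alpha-1}+\epsilon$ and max-min diversity within $\frac{2\alpha}{\alpha-1}$, in every metric space. On graphs of out-degree at most $R$, spending $O(R^{h-1})$ expansions per result replaces $\alpha$ by $\alpha^h$.

We then prove that both factors are optimal for every fixed $h$, among algorithms that access a general metric database only through the graph. A better relevance factor needs $\Omega(R^h)$ expansions. A better diversity factor is impossible in polynomial time with $\mathrm{poly}(K)R^{h-\zeta}$ expansions for any $\zeta>0$, unless NP = RP (for rational $\alpha$). With unlimited computation, the optimal diversity factor becomes $\frac{\alpha^h+1}{\alpha^h-1}$. For the linear relevance–diversity objective, we show in the same sense that the optimal polynomial-time ratio is $\frac43+\frac{2}{3\alpha^h}$ whenever $\alpha^h\ge4$. It is attained within $\epsilon$ using $O(KR^{h-1}/\epsilon)$ expansions.

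## 1 Introduction

Graph indexes are among the most successful tools for nearest neighbor search (NNS) (Malkov & Yashunin, 2020; Subramanya et al., 2019). A query starts at an entry vertex and repeatedly *expands* a vertex, that is, reads its list of out-neighbors. The index is useful because few expansions suffice. Indyk & Xu (2023) explained this through *$\alpha$-shortcut-reachability*, a property of DiskANN graphs built with slow preprocessing. On such graphs, logarithmically many expansions find a $(\frac{\alpha+1}{\alpha-1}+\epsilon)$-approximate nearest neighbor.

Applications such as recommendation and retrieval-augmented generation also need results that are not near-duplicates (Carbonell & Goldstein, 1998). Reranking a list of nearest neighbors gives no worst-case guarantee, because one dense cluster can fill the list. Two approaches provide guarantees on graphs.

The first changes the index. Anand et al. (2025) build a graph whose degree bound is multiplied by $K$ and search it in $K$ times a logarithmic number of steps. Their construction also supports colors and a separate diversity metric.

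The second keeps the index. Anonymous (2026), the starting point of this paper, studies a linear combination of average query distance and minimum pairwise distance. Its linear scan, TGS, loses nothing in relevance and a factor 2 in diversity. This yields the ratio $4/3+\epsilon$, and $4/3$ cannot be improved unless P = NP. Its graph algorithm, MTGS, has ratio $2+\epsilon$ on shortcut-reachable graphs, but the analyzed version expands all $n$ vertices. The truncated version used in its experiments has no guarantee.

This leaves a basic question: *how much of the scan's guarantee can be obtained from an ordinary graph index, and with how many expansions?*

**Our Contributions** We answer this question with matching upper and lower bounds. Let the graph be $\alpha$-shortcut-reachable with out-degree at most $R$. Fix an integer $h\ge1$ and put $a=\alpha^h$. Table 1 lists the results.

Table 1: Optimal factors for fixed $\alpha$ and $h$. The first and last are attained up to any fixed $\epsilon>0$. The first three rows omit an additive logarithmic term. "Hard" means impossible in polynomial time unless NP = RP, for rational $\alpha$ and any $\zeta>0$. Theorem 2.2 gives the range of $R$ for the $\Omega$ bounds.

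| Quantity | Factor | Expansions used | Obtaining a better factor |
|---|---|---|---|
| Relevance | $\frac{a+1}{a-1}$ | $O(KR^{h-1})$ | needs $\Omega(R^h)$ |
| Diversity, polynomial time | $\frac{2a}{a-1}$ | $O(KR^{h-1})$ | hard with $\mathrm{poly}(K)R^{h-\zeta}$ |
| Diversity, unlimited time | $\frac{a+1}{a-1}$ | $O(KR^{h-1})$ for maximum distance, $O(K^2R^{h-1})$ for average distance | needs $\Omega(KR^h)$ |
| Linear objective, polynomial time, $a\ge4$ | $\frac43+\frac2{3a}$ | $O(KR^{h-1})$ | hard with $\mathrm{poly}(K)R^{h-\zeta}$ |

Our first algorithm, threshold-greedy walk (TGW), attains the first two rows simultaneously. For $h=1$, after an ordinary greedy descent, it expands only the $K$ vertices that it returns. Its relevance factor is the same as that of plain NNS. The graph does not depend on $K$ or on the required diversity, so both can be chosen at query time.

Our second algorithm, two-sweep walk (TSW), attains the last row. For every $\alpha>1$, a suitable $h$ recovers the scan's ratio $4/3+\epsilon$ at a cost that depends only on $K$, $R$, $\alpha$ and $\epsilon$.

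The lower bounds apply to all graph search algorithms, including randomized ones. They show that the best guarantee is a step function of the exponent of $R$. It improves at each integer and is constant in between.

## 2 Problem Formulation

Let $D$ be a set of $n$ distinct objects in a metric space with distance $d$, and let $\Delta$ be its diameter. Let $q$ be a query and $2\le K\le n$. Write $d(x,T)=\min_{y\in T}d(x,y)$, with $d(x,\emptyset)=\infty$. For a $K$-set $S\subseteq D$, define

$$\mathrm{dist}(q,S)=\frac1K\sum_{x\in S}d(q,x),\qquad \mathrm{div}(S)=\min_{x\ne y\in S}d(x,y).$$

**Definition 1** (DKNNS; Anonymous, 2026). Given $\lambda\in[0,1/2]$, find a $K$-set minimizing

$$f_\lambda(q,S)=(1-\lambda)\,\mathrm{dist}(q,S)-\lambda\,\mathrm{div}(S)+\Delta .$$

We also bound the two criteria separately, which avoids the offset $\Delta$.

**Definition 2** (Threshold DKNNS). Given $\tau>0$, call a $K$-set $S$ *admissible* if $\mathrm{div}(S)\ge\tau$, and assume that one exists. A $K$-set $T$ is a *$(b,c)$-approximation* if $\mathrm{div}(T)\ge\tau/c$ and $\mathrm{dist}(q,T)\le b\cdot\mathrm{dist}(q,S)$ for every admissible $S$. The *radius variant* replaces the average distance to $q$ by the maximum distance.

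Averaging $d(q,x)+d(q,y)\ge\mathrm{div}(S)$ over the pairs in $S$ gives the following fact.

**Lemma 2.1** (Anonymous, 2026). *Every $K$-set satisfies $\mathrm{dist}(q,S)\ge\mathrm{div}(S)/2$.*

The index is a directed graph on $D$ with out-neighborhoods $N^+(x)$ of size at most $R$, where $R\ge2$. Throughout, it is *$\alpha$-shortcut-reachable* for some $\alpha>1$. This means that for all distinct $x,z\in D$, some $y\in N^+(x)$, possibly $z$ itself, satisfies $\alpha\,d(y,z)\le d(x,z)$. On data with doubling dimension $\kappa$ and aspect ratio $\Phi$, slow-preprocessing DiskANN has this property with $R=O((4\alpha)^\kappa\log\Phi)$ (Indyk & Xu, 2023). In general, $R$ can be as large as $n-1$.

**Definition 3** (Graph search algorithm). The algorithm receives $\alpha,R,n,\Delta$, the query parameters, and an entry vertex, which is initially the only *discovered* vertex. Expanding a discovered vertex $x$ discovers $N^+(x)$. The algorithm may evaluate all distances among $q$ and the discovered vertices, and it must return discovered vertices. A randomized algorithm must succeed with probability at least $2/3$ on every instance. Expansion bounds are worst-case.

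For an integer $h\ge1$, we use the notation

$$a=\alpha^h,\qquad \gamma=\frac1a,\qquad \beta=\beta_h=\frac{a+1}{a-1},\qquad R_h=1+R+\dots+R^{h-1}\le2R^{h-1}.$$

We first state what graph search cannot do.

**Theorem 2.2.** *Let $\alpha>1$, $h\ge1$, $K\ge 2$, $R\ge\max\{4h,2\lceil\log_2K\rceil\}$, and $M=\lfloor R/(2h)\rfloor$. The following hold for every graph search algorithm, both for threshold DKNNS and for its radius variant.*

1. *A $(b,c)$-approximation with $c<\beta$ requires at least $(K-1)M^h/3$ expansions, for any $b$.*
2. *If also $R\ge2K$, a $(b,c)$-approximation with $b<\beta$ requires at least $2M^h/3$ expansions, for any $c$.*
3. *Returning any $K$-set requires at least $2(K-1)/3$ expansions.*

**Theorem 2.3.** *Fix a rational $\alpha>1$, an integer $h\ge1$, and $\zeta>0$. Unless NP = RP, no graph search algorithm with running time polynomial in $n$ and at most $\mathrm{poly}(K)R^{h-\zeta}$ expansions guarantees either of the following:*

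1. *a $(b,c)$-approximation with $c<\frac{2a}{a-1}$, for any $b$;*
2. *a ratio smaller than $\frac43+\frac2{3a}$ for DKNNS, even at $\lambda=1/2$.*

Both proofs use a graph in which an extra object can be attached to any vertex without changing any other vertex's list. See Appendices C.1–C.3.

## 3 Single-Threshold Algorithm for DKNNS

**Threshold-Greedy Walk** TGW keeps the set $U$ of discovered vertices and a set $P$ of *opened* vertices. Initially, $U$ contains only the entry vertex and $P$ is empty. To open $p$, we add it to $P$ and expand every vertex within $h-1$ hops of it. This costs at most $R_h$ expansions and discovers every vertex within $h$ hops. For $h=1$, opening is a single expansion.

Algorithm 1 first descends toward the query. It then applies the acceptance rule of TGS to $U$ and opens each accepted vertex.

**Algorithm 1** Threshold-Greedy Walk (TGW)

```
Descend:
    repeat ⌈log_α(Δ/τ)⌉ times: expand the vertex of U nearest to q
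    repeat ⌈log_a((β_1 + 2)/ε)⌉ + 1 times: open the vertex of U nearest to q

Select(θ):
    T ← ∅
    for i = 1, ..., K do
        F ← {y ∈ U \ T : d(y, T) ≥ θ}
        if F = ∅ then return failure
        p_i ← the vertex of F nearest to q
        T ← T ∪ {p_i}; open p_i
    return T

TGW: run Descend, then return Select((1 − γ)τ/2)
```

**Theoretical Analysis** A shortcut toward a desired object $z$ could land next to an object that is already selected. The key observation is that this cannot happen if $z$ is far from the selected objects and the shortcut starts at the opened vertex *nearest to $z$*.

**Lemma 3.1.** *Suppose that $P\ne\emptyset$. Every $z\in D$ has a* proxy *$y\in U$ with $d(y,z)\le\gamma\,d(z,P)$. For every $T\subseteq P$, this proxy satisfies*

$$d(q,y)\le d(q,z)+\gamma\,d(z,P),\qquad d(y,T)\ge(1-\gamma)\,d(z,T).$$

We combine this with the packing argument used to analyze TGS.

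**Lemma 3.2.** *Let $S$ be a $K$-set with $\mathrm{div}(S)\ge\tau>0$, and let $0\le\theta\le(1-\gamma)\tau/2$. Suppose that when $\mathrm{Select}(\theta)$ starts, $P\neq\emptyset$ and a function $g$ satisfies $d(q,s)+\gamma\,d(s,P)\le g(s)$ for all $s\in S$. Then the call succeeds, and $d(q,p_i)$ is at most the $i$-th smallest value of $g$ on $S$.*

The descent supplies such a function $g$.

**Lemma 3.3.** *Let $0<\epsilon<1$. After Descend, every $z\in D$ and every admissible $S$ satisfy*

$$d(q,z)+\gamma\,d(z,P)\le\beta\,d(q,z)+\epsilon\,\mathrm{dist}(q,S).$$

**Theorem 3.4.** *On every $\alpha$-shortcut-reachable graph, for every $h\ge1$ and $0<\epsilon<1$, TGW returns a $\big(\beta+\epsilon,\frac{2a}{a-1}\big)$-approximation, also in the radius variant. The number of expansions is at most*

$$Q=\Big\lceil\log_\alpha\frac\Delta\tau\Big\rceil+\Big(K+1+\Big\lceil\log_a\frac{\beta_1+2}\epsilon\Big\rceil\Big)R_h .$$

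With unit-cost distance evaluations, TGW takes $O(KRQ)$ time. Exhaustive search among the discovered vertices improves its diversity factor.

**Theorem 3.5.** *Under the same assumptions, with unlimited computation, a $(\beta+\epsilon,\beta)$-approximation can be found with at most $Q$ expansions in the radius variant, and with at most $Q+K^2R_h$ expansions for the average distance.*

Together with Theorem 2.2, this determines the cost of a prescribed accuracy.

**Corollary 3.6.** *Fix $\alpha>1$, $h\ge1$, and $\beta_h<c<\beta_{h-1}$, where $\beta_0=\infty$. For $R\ge\max\{4h,2\lceil\log_2K\rceil\}$, a $(c,c)$-approximation in the radius variant requires $\Omega(KR^{h-1})$ expansions. With unlimited computation, $O(KR^{h-1}+\log(\Delta/\tau))$ expansions suffice.*

The proofs are in Appendices C.4–C.6.

## 4 Multi-Threshold Algorithm for DKNNS

For the objective $f_\lambda$, the optimal diversity is unknown, so we try a grid of thresholds, as TGS and MTGS do. Bounding the relevance and diversity losses separately gives the ratio $\frac43+\frac1a+\epsilon$. To reach the optimal ratio, we use a relation between the two losses. A large relevance error requires an optimal object that stays far from every opened vertex. Such an object keeps supplying feasible proxies at a large threshold, and so it produces a more diverse candidate.

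**Two-Sweep Walk** TSW goes through the thresholds twice in decreasing order. All calls share $U$ and $P$, and no descent is needed.

**Algorithm 2** Two-Sweep Walk (TSW)

```
J ← ⌈2/ε⌉;  t_j ← Δ(1 − j/J) for j = 0, ..., J
open the entry vertex
repeat twice:
    for j = 1, ..., J do
        run Select((1 − γ)t_j) and keep its result if it succeeds
return the kept set with the smallest value of f_λ
```

**Theoretical Analysis** Let $S^*$ be optimal, $\tau=\mathrm{div}(S^*)$, and $\eta=\Delta/J$. The next lemma describes the candidates of both sweeps using the same numbers $u(s)$.

**Lemma 4.1.** *There are numbers $u(s)\in[0,\Delta]$ for $s\in S^*$, with average $\bar u$, such that the following hold.*

1. *For every $s$ with $u(s)>0$, some candidate $T$ satisfies $\mathrm{dist}(q,T)\le d(q,s)+\gamma(u(s)+\eta)$ and $\mathrm{div}(T)\ge(1-\gamma)u(s)$.*
2. *Some candidate $T$ satisfies $\mathrm{dist}(q,T)\le\mathrm{dist}(q,S^*)+\gamma(\bar u+\eta)$ and $\mathrm{div}(T)\ge(1-\gamma)(\tau/2-\eta)$.*

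**Theorem 4.2.** *On every $\alpha$-shortcut-reachable graph, for every $h\ge1$, $\lambda\in[0,1/2]$ and $0<\epsilon<1$, TSW uses at most $(2JK+1)R_h$ expansions. It is $(\frac43+\frac1a+\epsilon)$-approximate for DKNNS. If $a\ge4$, it is $(\frac43+\frac2{3a}+\epsilon)$-approximate.*

TSW takes $O(K^2R^h/\epsilon^2)$ time. For $a\ge4$, its ratio matches Theorem 2.3. Choosing $h=\lceil\log_\alpha(1/\epsilon)\rceil$ gives the ratio $4/3+2\epsilon$ for every $\alpha>1$. The proofs are in Appendices C.7 and C.8.

## 5 Conclusion

A shortcut-reachable index supports diversity-aware search without modification. We determined the best relevance and diversity factors at each exponent of the degree, and the best ratio for the linear objective when $\alpha^h\ge4$. For $\alpha^h<4$, we only place that ratio between $\frac43+\frac2{3\alpha^h}$ and $\frac43+\frac1{\alpha^h}$. Our lower bounds use general metrics, so Euclidean data may allow better factors. Our upper bounds need the reachability property, which HNSW does not guarantee. We have not evaluated the algorithms experimentally.

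## References

S. Abbar, S. Amer-Yahia, P. Indyk, S. Mahabadi, and K. Varadarajan. Diverse near neighbor problem. *SoCG*, 2013.

V. Agrawal and K. Shiragur. Variants of beam search for DiskANN. arXiv:2611.26609, 2026.

Y. Al-Jazzazi, H. Diwan, J. Gou, C. Musco, C. Musco, and T. Suel. Distance adaptive beam search for provably accurate graph-based nearest neighbor search. *NeurIPS*, 2025.

P. Anand, P. Indyk, R. Krishnaswamy, S. Mahabadi, V. C. Raykar, K. Shiragur, and H. Xu. Graph-based algorithms for diverse similarity search. *ICML*, 2025.

Anonymous. Approximation algorithms for diversity-aware K-nearest neighbor search. Submission to ICLR 2027, 2026.

J. Carbonell and J. Goldstein. The use of MMR, diversity-based reranking for reordering documents and producing summaries. *SIGIR*, 1998.

J. Y. Chen et al. Fast diverse nearest neighbor search. arXiv:2611.40064, 2026.

J. Giliberti, S. Har-Peled, J. Sauer, and A. Vakilian. Graph-based nearest-neighbor search without the spread. arXiv:2602.06633, 2026.

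S. Gollapudi, R. Krishnaswamy, K. Shiragur, and H. Wardhan. Sort before you prune: Improved worst-case guarantees of the DiskANN family of graphs. *ICML*, 2025.

P. Indyk, S. Mahabadi, M. Mahdian, and V. S. Mirrokni. Composable core-sets for diversity and coverage maximization. *PODS*, 2014.

P. Indyk and H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. *NeurIPS*, 2023.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

R. Krauthgamer and J. R. Lee. The black-box complexity of nearest-neighbor search. *Theoretical Computer Science*, 348, 2005.

Y. A. Malkov and D. A. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. *IEEE TPAMI*, 42(4), 2020.

S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research*, 42(2), 1994.

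S. J. Subramanya, F. Devvrit, H. V. Simhadri, R. Krishnaswamy, and R. Kadekodi. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. *NeurIPS*, 2019.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $D,n,\Delta$ | Database, its size, and its diameter |
| $\alpha,R$ | Reachability factor and out-degree bound |
| $h,R_h$ | Depth of an opening and bound on its cost |
| $a,\gamma,\beta$ | $\alpha^h$, $1/a$, and $(a+1)/(a-1)$ |
| $\tau,\theta$ | Reference diversity and acceptance threshold |
| $U,P,T$ | Discovered, opened, and selected vertices |

## B Extended Related Work

**Graph-based nearest neighbor search.** Indyk & Xu (2023) proved the factor $\frac{\alpha+1}{\alpha-1}$ and showed that it is tight for greedy search. Lemma 3.3 uses their recurrence. Gollapudi et al. (2025), Al-Jazzazi et al. (2025), and Agrawal & Shiragur (2026) analyze forms of beam search, and Giliberti et al. (2026) remove the dependence on the aspect ratio. Hiding an answer among indistinguishable objects is a standard lower-bound method, used for distance queries by Krauthgamer & Lee (2005). Our construction must also preserve reachability from every vertex with small degree.

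**Diversity-aware similarity search.** Abbar et al. (2013) combine locality-sensitive hashing with core-sets. The closest graph-based result is that of Anand et al. (2025). For colors, they obtain the relevance factor $\frac{\alpha+1}{\alpha-1}+\epsilon$ with degree $O(K(8\alpha)^\kappa\log\Phi)$ and $O(K\log_\alpha(\Phi/\epsilon))$ steps. They extend this to approximate diversity in an arbitrary second metric, a setting that we do not cover. When the two metrics coincide, Theorem 3.4 with $h=1$ removes $K$ from the degree and makes the logarithmic term additive. They also test diverse search on an unmodified graph as a heuristic. Chen et al. (2026) study how to avoid a quadratic dependence on $K$ in query time. Our optimality claims concern expansions, and we do not optimize the number of distance evaluations.

**Diversity maximization.** The factor 2 for max-min dispersion and its hardness are due to Ravi et al. (1994). The relevance-ordered acceptance rule, the threshold grid, and the reduction from Clique for $f_\lambda$ come from Anonymous (2026). Theorem 2.3 places that reduction inside our hiding construction. The case split in Theorem 3.5 is familiar from core-set proofs (Indyk et al., 2014): either the greedy set is diverse, or it lies close to the reference set.

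## C Missing Proofs

### C.1 The Hiding Construction

Call a graph on a finite metric space $V$ a *base* if, for all distinct $x,z\in V$, some $y\in N^+(x)$ satisfies

$$\alpha\,(d(y,z)+1)\le d(x,z)+1.\tag{1}$$

We extend a base with new objects called *pendants*. Each pendant $s$ has an *anchor* $v(s)\in V$. Put $\mu=\min\{1,\alpha-1\}$. For $x\in V$ and distinct pendants $s,s'$, define

$$d(s,x)=1+d(v(s),x),\qquad d(s,s')=\begin{cases}\mu,&v(s)=v(s'),\\2+d(v(s),v(s')),&\text{otherwise.}\end{cases}$$

This is a metric, since it glues a metric space with distances $1$ and $\mu\le1$ to $V$ at each anchor. Add an edge from each anchor to each of its pendants. Then give each pendant edges to its anchor and to all other out-neighbors of its anchor.

**Lemma C.1.** *The extended graph is $\alpha$-shortcut-reachable. Among base vertices, only the anchors have changed lists. The maximum out-degree grows by at most the largest number of pendants at one anchor.*

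*Proof.* The last two claims follow from the construction. Let $x\ne z$ be base vertices, and let $y$ satisfy Eq. 1. Then $y$ is a shortcut from $x$ to every pendant anchored at $z$. It is also a shortcut to $z$, because Eq. 1 implies $\alpha\,d(y,z)\le d(x,z)$. Pendants anchored at $x$ are out-neighbors of $x$.

Now take a pendant $s$ with anchor $v$ and a target $z\notin N^+(s)\cup\{s\}$. Then $z\neq v$ and $d(s,z)=1+d(v,z)$. A shortcut from $v$ to $z$ is therefore different from $s$. It is an out-neighbor of $s$ and a shortcut from $s$ to $z$. □

For $M\ge2$, a *block* is the set $\{1,\dots,M\}^h$. Two strings whose longest common prefix has length $j$ are at distance $\alpha^{h-j}-1$. This is an ultrametric of diameter $a-1$. Join strings that differ in exactly one coordinate, so that the out-degree is $h(M-1)$.

A block satisfies Eq. 1. If $x$ and $z$ have longest common prefix of length $j<h$, copy coordinate $j+1$ of $z$ into $x$ to obtain $y$. Then $d(y,z)+1\le\alpha^{h-j-1}=(d(x,z)+1)/\alpha$.

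**Lemma C.2.** *Extend a fixed base at random, so that each base vertex is an anchor with probability at most $p$. Suppose that the numerical inputs, the entry vertex in $V$, and the distances from $q$ to $V$ are fixed. Let an algorithm use at most $Q$ expansions on the extended instances. With probability at least $1-pQ$, its execution coincides with its execution on the bare base with the same inputs and random bits. In that event it returns only base vertices.*

*Proof.* Fix the random bits and run the algorithm on the bare base, allowing at most $Q$ expansions. The expanded vertices do not depend on the anchors. They include an anchor with probability at most $pQ$. If they include none, both executions receive identical answers. □

### C.2 Proof of Theorem 2.2

*Proof.* In each part, we construct a distribution on which every output consisting of base vertices is incorrect. Lemma C.2 then gives $Q\ge2/(3p)$.

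*Part 1.* Take $K-1$ blocks, numbered $0,\dots,K-2$ with $m=\lceil\log_2(K-1)\rceil$ bits. Two blocks are at *level* $\ell\in\{1,\dots,m\}$ from each other if $\ell$ is their highest differing bit. Put their vertices at distance $\Lambda^\ell$, where $\Lambda=2\alpha a$. The result is an ultrametric. For each vertex $x$ and each $\ell$, add an edge to one vertex at level $\ell$ from $x$, if one exists.

To check Eq. 1, let $z$ be at level $\ell$ from $x$, and let $y$ be the out-neighbor at that level. Then $y$ and $z$ share a block or are at a lower level from each other. Hence $d(y,z)+1\le2a\Lambda^{\ell-1}=\Lambda^\ell/\alpha$.

Choose a block uniformly, and in it a uniform pair of strings with different first coordinates. Attach one pendant to each. The out-degree is at most $h(M-1)+m+1\le R$, and $p=2/((K-1)M^h)$. The diameter is $\Lambda^m+1$ if $K\ge3$ and $a+1$ if $K=2$, so it does not depend on the choice. Put $q$ at distance $\Delta$ from every object, and set $\tau=a+1$.

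The two pendants, together with one vertex from each other block, form an admissible set. Any $K$ base vertices include two from the same block, so their diversity is at most $a-1=\tau/\beta<\tau/c$.

*Part 2.* Take one block and attach $K$ pendants to a single uniformly chosen vertex. The out-degree is at most $h(M-1)+K\le R$, the diameter is $a$, and $p=M^{-h}$. Put $q$ at distance $(a-1)/2$ from the pendants and $(a+1)/2$ from the base vertices. The triangle inequalities involving $q$ hold because

- two base vertices are at distance at most $a-1$;
- two pendants are at distance $\mu\le a-1$;
- a pendant and a base vertex are at a distance in $[1,a]$.

With $\tau=\mu$, the pendants form an admissible set. Every base vertex is exactly $\beta$ times as far from $q$ as a pendant.

*Part 3.* In Part 1, replace each block by a single vertex, and attach one pendant to a uniformly chosen vertex. Eq. 1 still holds, the out-degree is at most $m+1\le R$, and the diameter is again fixed. Set $\tau=1$. The database has exactly $K$ objects, so the output must contain the pendant. Here $p=1/(K-1)$. □

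### C.3 Proof of Theorem 2.3

*Proof.* We use the algorithm to solve Clique, which is NP-complete (Karp, 1972). Let $H$ be a graph on $m$ vertices, and let $2\le K\le m$.

*The base.* Take one block for each vertex of $H$, with $M$ chosen below. Vertices in different blocks are at distance $2(a-1)$ if the blocks are adjacent in $H$, and at distance $a-1$ otherwise. This is a metric. Give each vertex edges to the $M$ strings $(i,1,\dots,1)$ of every other block.

If $z$ lies in a different block from $x$, some out-neighbor $y$ of $x$ shares the block and the first coordinate of $z$. Then $\alpha(d(y,z)+1)\le a\le d(x,z)+1$, so Eq. 1 holds.

Set $R=h(M-1)+(m-1)M+1\le(h+m)M$. We may assume $\zeta<1$. The expansion budget is then $Q\le\mathrm{poly}(m)M^{h-\zeta}$. Thus we can choose $M$ polynomial in $m$ with $Q\le M^h/6$.

*The simulation.* Run the algorithm on the bare base, with $q$ at distance $a+1$ from all vertices. Supply the inputs

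$$n=mM^h+K,\qquad\Delta=2a,\qquad\text{and}\quad\tau=2a\ \text{ or }\ \lambda=1/2.$$

Stop it if it exceeds its time or expansion budget. Accept only if it returns $K$ base vertices with diversity greater than $a-1$. Such vertices lie in distinct, pairwise adjacent blocks. The simulation therefore takes polynomial time and never accepts when $H$ has no $K$-clique.

*Acceptance probability.* Suppose that $H$ has a $K$-clique. For the analysis only, attach one pendant to a uniformly chosen vertex in each of its $K$ blocks, and put $q$ at distance $a$ from the pendants. Two pendants are at distance $2a$. A pendant and a base vertex are at a distance in $[1,2a-1]$, and two base vertices are at distance at most $2a-2$. Hence the triangle inequalities involving $q$ hold. By Lemma C.1, this is a valid instance with the supplied inputs.

On this instance, a correct output $T$ consisting of base vertices must have $\mathrm{div}(T)>a-1$:

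- In Part 1, the pendants are admissible, so $\mathrm{div}(T)\ge2a/c>a-1$.
- In Part 2, the pendants have objective value $a/2-a+2a=3a/2$. If $\mathrm{div}(T)\le a-1$, then
$$f_{1/2}(q,T)\ge\frac{a+1}2-\frac{a-1}2+2a=\Big(\frac43+\frac2{3a}\Big)\frac{3a}2,$$
which contradicts the guarantee.

By Lemma C.2 with $p=M^{-h}$, the simulation coincides with the execution on this instance with probability at least $5/6$. That execution is correct with probability at least $2/3$. The simulation thus accepts with probability at least $1/2$, which places Clique in RP. □

### C.4 Proofs of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* Start at the vertex of $P$ nearest to $z$ and follow $h$ shortcuts toward $z$, stopping early if $z$ is reached. The endpoint $y$ is discovered and satisfies $d(y,z)\le\gamma\,d(z,P)$. The bound on $d(q,y)$ follows from the triangle inequality. If $T\ne\emptyset$, then $d(z,P)\le d(z,T)$, and so

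$$d(y,T)\ge d(z,T)-d(y,z)\ge(1-\gamma)\,d(z,T).$$

The claim is trivial for $T=\emptyset$. □

*Proof of Lemma 3.2.* Order $S$ as $s_1,\dots,s_K$ by nondecreasing $g$. Before step $i$, the set $T\subseteq P$ has $i-1$ members. An open ball of radius $\tau/2$ contains at most one object of $S$. Hence some $s_j$ with $j\le i$ satisfies $d(s_j,T)\ge\tau/2$.

Its current proxy $y$ satisfies $d(y,T)\ge(1-\gamma)\tau/2$, which is positive and at least $\theta$. Thus $y\in F$. Since $P$ only grows, $d(q,p_i)\le d(q,y)\le g(s_j)\le g(s_i)$. □

*Proof of Lemma 3.3.* Let $r^*=d(q,D)$, $\bar r=\mathrm{dist}(q,S)$, and $\delta=d(q,U)$. We have $r^*\le\bar r$, and $\tau\le2\bar r$ by Lemma 2.1.

Open the vertex of $U$ nearest to $q$. Following shortcuts from it toward a nearest neighbor of $q$ shows that the new value of $\delta$ satisfies $\delta'\le r^*+\gamma(\delta+r^*)$. Since $1+\gamma+\gamma\beta=\beta$,

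$$\delta'-\beta r^*\le\gamma(\delta-\beta r^*).\tag{2}$$

For a single expansion, Eq. 2 holds with $1/\alpha$ and $\beta_1$ in place of $\gamma$ and $\beta$.

Initially, $\delta-\beta_1r^*\le\Delta$. After the first loop, $\delta\le\beta_1r^*+\tau\le(\beta_1+2)\bar r$. Before the last iteration of the second loop, Eq. 2 therefore gives $\delta\le\beta r^*+\epsilon\bar r$. The last iteration opens a vertex at distance $\delta$ from $q$. As $r^*\le d(q,z)$, it follows that

$$d(z,P)\le(1+\beta)\,d(q,z)+\epsilon\bar r.$$

Multiplying by $\gamma$ and adding $d(q,z)$ proves the lemma. □

### C.5 Proof of Theorem 3.4

*Proof.* Let $S$ be admissible, and order it as $s_1,\dots,s_K$ by distance to $q$. By Lemma 3.3, Lemma 3.2 applies with

$$g(s)=\beta\,d(q,s)+\epsilon\,\mathrm{dist}(q,S).\tag{3}$$

Thus the selection succeeds, and $d(q,p_i)\le g(s_i)$ for every $i$. Taking the average or the maximum gives the factor $\beta+\epsilon$. The acceptance rule gives $\mathrm{div}(T)\ge(1-\gamma)\tau/2=\tau(a-1)/(2a)$.

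The expansion bound follows by counting the openings. At most $1+RQ$ vertices are discovered. Maintaining $d(y,T)$ for each of them takes $O(KRQ)$ time in total. □

### C.6 Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Run Descend and put $\theta=\tau/\beta$. Call a set *separated* if its pairwise distances are at least $\theta$. Fix an admissible $S=\{s_1,\dots,s_K\}$, ordered by distance to $q$, and let $g$ be as in Eq. 3. From now on, every proxy of $s\in S$ is within distance $g(s)$ of $q$.

For any $T\subseteq P$ and nonempty $S'\subseteq S$, one of two cases holds.

- **(A)** Some $s\in S'$ has $(1-\gamma)\,d(s,T)\ge\theta$. Its proxy is then at distance at least $\theta$ from $T$.
- **(B)** Every $s\in S'$ has $d(s,P)\le d(s,T)<\theta/(1-\gamma)$. The proxies of distinct members of $S'$ are then at distance at least $\tau-2\gamma\theta/(1-\gamma)=\theta$ from each other.

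For the radius variant, run $\mathrm{Select}(\theta)$, and then return a separated $K$-subset of $U$ with the smallest maximum distance to $q$. Take $S'=S$. If (A) holds at every step, Select produces a separated $K$-set within distance $g(s_K)$ of $q$. Otherwise, (B) holds at some step, and the proxies form such a set.

For the average distance, put $Y_0=\emptyset$. For $i=1,\dots,K$, let $Y_i$ be a separated $i$-subset of $U$ with the smallest total distance to $q$, and open its members. We claim that $Y_i$ exists and has total distance at most $\sum_{j\le i}g(s_j)$.

Apply the case split with $T=Y_{i-1}$ and $S'=\{s_1,\dots,s_i\}$. In case (A), one proxy extends $Y_{i-1}$ at an extra cost of at most $g(s_i)$. In case (B), the $i$ proxies form a suitable set. The claim follows by induction, and $Y_K$ is the required output. At most $K^2$ openings follow the descent. □

*Proof of Corollary 3.6.* For the upper bound, apply Theorem 3.5 with $\epsilon=\min\{c-\beta_h,1/2\}$. For the lower bound, apply Theorem 2.2(1) with $h-1$ if $h\ge2$, and Theorem 2.2(3) if $h=1$. □

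### C.7 Proof of Lemma 4.1

*Proof.* Let $P_0$ consist of the entry vertex, and let $P_j$ be the set $P$ after call $j$ of the first sweep. For $s\in S^*$, let $j(s)$ be the smallest $j\ge1$ with $d(s,P_j)\ge t_j$. It exists because $t_J=0$. Put $u(s)=t_{j(s)}$. Minimality of $j(s)$, or the bound $d(s,P_0)\le\Delta$ when $j(s)=1$, gives

$$d(s,P_{j(s)-1})\le u(s)+\eta.\tag{4}$$

*Part 1.* Suppose that $u(s)>0$. Throughout call $j(s)$, we have $T\subseteq P_{j(s)}$, and hence $d(s,T)\ge u(s)$. By Lemma 3.1, the current proxy of $s$ belongs to $F$ at every step. By Eq. 4, it is within distance $d(q,s)+\gamma(u(s)+\eta)$ of $q$. The call therefore succeeds, and all its selected vertices obey this bound. Its threshold is $(1-\gamma)u(s)$.

*Part 2.* Choose $j\ge1$ with $\tau/2-\eta\le t_j\le\tau/2$, and consider call $j$ of the second sweep. By Eq. 4, Lemma 3.2 applies with $g(s)=d(q,s)+\gamma(u(s)+\eta)$. Averaging gives the relevance bound, and the threshold gives the diversity bound. □

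### C.8 Proof of Theorem 4.2

*Proof.* TSW performs at most $2JK+1$ openings. It discovers $O(KR^h/\epsilon)$ vertices, and each of its $2J$ calls spends $O(K)$ time per vertex. This gives the expansion and time bounds.

Scale distances so that $\Delta=1$. Put $\bar r=\mathrm{dist}(q,S^*)$ and $E=(1-\lambda)(\bar r-\tau/2)$. Lemma 2.1 gives $E\ge0$. Since $\tau\le1$ and $\lambda\le1/2$,

$$\mathrm{OPT}=1+\frac{1-3\lambda}2\,\tau+E\ge\frac34+E.\tag{5}$$

Write the value of the output as $\mathrm{OPT}+\eta+L$. As $\eta\le\epsilon/2\le\epsilon\,\mathrm{OPT}$, it suffices to bound $L/\mathrm{OPT}$.

Lemma 4.1(2) and $\tau\le1$ give $L\le(1-\lambda)\gamma\bar u+\lambda(1+\gamma)/2$. This bound increases with $\lambda$, so

$$L\le\frac{\gamma\bar u}2+\frac{1+\gamma}4.\tag{6}$$

With $\bar u\le1$, we obtain $L\le(1+3\gamma)/4\le(\frac13+\gamma)\,\mathrm{OPT}$. This proves the first ratio.

Now suppose that $\gamma\le1/4$, and put $L'=L-(1+2\gamma)/4$. By Eq. 5, the second ratio follows once we show

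$$L'\le\frac{1+2\gamma}3E.\tag{7}$$

We may assume that $L'>0$. Eq. 6 says that $L'\le\frac\gamma2(\bar u-\frac12)$, so $\bar u>1/2$.

Let $A=\{s\in S^*:u(s)>0\}$ and $\varphi=|A|/K$. Let $u_A$ and $r_A$ be the averages of $u(s)$ and $d(q,s)$ over $A$. Since $\bar u=\varphi u_A$ and both factors are at most $1$, the numbers

$$\psi=2\varphi-1\qquad\text{and}\qquad x=u_A-\tfrac12$$

are positive. The identity $\psi x-(\bar u-\frac12)=(1-\varphi)(1-u_A)\ge0$ gives

$$L'\le\frac{\gamma\psi x}2.\tag{8}$$

For each $s\in A$, Lemma 4.1(1) and $\tau\le1$ give

$$L\le(1-\lambda)(d(q,s)-\bar r)+\gamma u(s)+\lambda(1-u(s)).$$

Average over $A$, use $\lambda\le1/2$ in the last term, and subtract $(1+2\gamma)/4$. This yields

$$0<L'\le(1-\lambda)(r_A-\bar r)-\frac{(1-2\gamma)x}2.\tag{9}$$

Every $s\in S^*\setminus A$ satisfies $d(q,s)+d(q,s')\ge\tau$ for all $s'\in A$, and hence $d(q,s)\ge\tau-r_A$. Consequently,

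$$\bar r-\frac\tau2\ \ge\ \varphi r_A+(1-\varphi)(\tau-r_A)-\frac\tau2\ =\ \psi\Big(r_A-\frac\tau2\Big)\ \ge\ \psi(r_A-\bar r).$$

Multiplying Eq. 9 by $\psi$ now gives $(1-2\gamma)\psi x/2\le E$. By Eq. 8,

$$L'\le\frac\gamma{1-2\gamma}E\le\frac{1+2\gamma}3E,$$

where the last step uses $3\gamma\le1-4\gamma^2$ for $\gamma\le1/4$. This proves Eq. 7 and completes the proof. □
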